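\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\centerline{\bf Maximum Deviation in Operator Norm of}
\centerline{\bf Spectral Density Estimates of Growing Dimension}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the limit law of the largest relative deviation, over frequencies and directions, of a lag-window estimate of an $n\times n$ spectral density matrix. The process may be nonlinear and have dependent coordinates. We assume that its spectrum is bounded below and that the functional dependence of its one-dimensional projections decays geometrically in every $L^p$. With sample size $T$ and lag $B$, and frequencies within $1/\log T$ of $0$ and $\pi$ excluded, the limit is Gumbel and all moments converge if $1\le n\le T^{-\varepsilon}\min\{B^{3/2},(T/B)^{3/7}\}$. The norming constants are explicit and do not depend on the process, so flat-top kernels give asymptotically exact confidence bands for the whole matrix. For these norming constants, neither exponent can be increased.
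\end{abstract}

\section{Introduction}

Let
\[
Z_t={\cal R}(\ldots,\epsilon_{t-1},\epsilon_t)\in\mathbb R^n
\]
be a centered stationary process driven by iid innovations $\epsilon_t$. It has autocovariances $\Gamma(k)=\E Z_0Z_k'$ and spectral density matrix $f(\lambda)=(2\pi)^{-1}\sum_k e^{-\imath k\lambda}\Gamma(k)$. Given a kernel $K$ and an integer lag $B=B_T$, the lag-window estimate of $f$ is
\[
\hat f_T(\lambda)=\frac1{2\pi T}\sum_{s,t=1}^T K_{t-s}\,e^{-\imath(t-s)\lambda}Z_sZ_t',\qquad K_k=K(k/B).
\]
The dimension $n$ and the law of the process may change with $T$. We write $\|\cdot\|_p$ for the $L^p$ norm, $|v|$ for the Euclidean norm, $|A|$ for the operator norm, $|A|_k$ for the Schatten $k$-norm, and $\preceq$ for the order of Hermitian matrices. With $\kappa=\int K^2$ and an interval $I$ of frequencies, put
\[
H_T(\lambda)=\sqrt{\frac T{\kappa B}}\,f(\lambda)^{-1/2}[\hat f_T(\lambda)-\E\hat f_T(\lambda)]f(\lambda)^{-1/2},\qquad M_T=\max_{\lambda\in I}|H_T(\lambda)|.
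\]
Our subject is the limit law of $M_T$. Up to scaling, $M_T$ is the largest relative deviation of $v^*\hat f_T(\lambda)v$ over all $v\in\mathbb C^n$ and $\lambda\in I$. It therefore controls the eigenvalues and the inverse of $\hat f_T$.

For $n=1$, Gumbel limits on a grid of frequencies are due to Woodroofe and Van Ness (1967) and, for nonlinear processes, to Liu and Wu (2010). Kreiss, Leucht and Paparoditis (2024) gave a Gaussian approximation over the Fourier frequencies. Our starting point is Wu and Zaffaroni (2015), who studied Gumbel limits and convergence of moments for fixed $n$, one entry at a time. For growing $n$, Zhang and Wu (2021), Rosuel, Loubaton and Vallet (2021) and Chang et al.\ (2022) considered the largest entry. Entrywise bounds give $M_T$ only the order $n\sqrt{\log T}$, while its order under our assumptions is $\sqrt n+\sqrt{\log T}$.

The closest results on eigenvalues are the following. Onatski (2009) obtained a Tracy--Widom limit at a single frequency in a linear factor model. Chen and Lyu (2026) obtained one for sample covariance matrices under concentration of quadratic forms. Bao and Cipolloni (2025) found the first two terms of the maximum of the top eigenvalue along a circle of Wigner matrices.

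We measure dependence by the coefficients of Wu (2005), taken over all directions. Let $Z_{t,\{0\}}$ be $Z_t$ with $\epsilon_0$ replaced by an independent copy, and set
\[
\delta_{t,p}=\sup_{|v|=1}\|v'(Z_t-Z_{t,\{0\}})\|_p .
\]
Suppose that these decay geometrically for every $p$, that $f$ is bounded below, and that $I$ stays away from $0$ and $\pi$. Section 2 gives one limit theorem for $M_T$, valid from fixed $n$ up to an explicit polynomial threshold. It requires no linearity and no independence between coordinates. Section 3 shows by an example that the theorem fails above the threshold. Constants $c,C>0$ do not depend on $T$ or $n$, and $T$ is large throughout.

\section{Subcritical case}

From now on $I=I_T\subset[1/\log T,\pi-1/\log T]$ is a closed interval of length $|I|\ge1/\log T$, and $N=T/B$.

\medskip\noindent
{\em Assumption 1. $K$ is even, has bounded variation and vanishes outside $[-1,1]$. Also $K(0)=1$ and $\kappa>0$.}

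\medskip\noindent
{\em Assumption 2. There is $c_0>0$ with $f(\lambda)\succeq c_0\,{\rm Id}$ for all $\lambda$. For every $p\ge2$ there are $A_p<\infty$ and $\rho_p<1$ with $\delta_{t,p}\le A_p\rho_p^t$ for $t\ge0$. These constants do not depend on $T$.}

\medskip\noindent
{\em Assumption 3. For some $\varepsilon>0$, $\;1\le n\le T^{-\varepsilon}\min\{B^{3/2},N^{3/7}\}$.}

\medskip
Assumption 3 forces both $B$ and $N$ to grow polynomially. For $B\asymp T^{2/9}$ it allows any power of $T$ below $T^{1/3}$. For $u\ge2\sqrt n$ put
\[
h(u)=\sqrt{u^2-4n},\qquad J(u)=\int_{2\sqrt n}^uh(y)\,dy=\frac{uh(u)}2-2n\log\frac{u+h(u)}{2\sqrt n}.
\]
Let $\kappa_2=\int x^2K^2(x)dx$. Define $u_T>2\sqrt n$ as the unique solution of
\begin{equation}\label{uT}
h(u_T)^2e^{J(u_T)}=2a_n\Lambda,\qquad a_n=\frac{n^ne^{-n}}{\sqrt{2\pi}\,(n-1)!},\qquad \Lambda=|I|B\sqrt{\frac{\kappa_2}{2\pi\kappa}},
\end{equation}
and put $h_T=h(u_T)$.

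\begin{theorem}\label{T1}
Let Assumptions 1--3 hold, and let $V$ have cdf $e^{-e^{-x}}$. Then $V_T=h_T(M_T-u_T)$ converges in distribution to $V$, and $\|V_T\|_\nu\to\|V\|_\nu$ for every $1\le\nu<\infty$.
\end{theorem}

\noindent{\it Proof.} Lemma \ref{Lgauss} gives the limit law for a stationary process of Gaussian matrices. Lemma \ref{Lcomp} with $\nu=1$ transfers it to $V_T$. The same two lemmas give $\P(|V_T|>x)\le Ce^{-x}$ for $0\le x\le\sqrt{\log T}$. With $\nu$ large they give $\P(|V_T|>\log^2T)=O(T^{-k})$ for every $k$. Since $\|V_T\|_p\le C_pT^C$ for all $p$, we obtain
\[
\E|V_T|^\nu\le C_\nu+C(\log T)^{2\nu}e^{-\sqrt{\log T}}+o(1)
\]
for every $\nu$. All powers of $V_T$ are therefore uniformly integrable. QED

\medskip\noindent
Remark. For fixed $n$, Theorem \ref{T1} says that
\[
M_T^2-2\log\Lambda-2(n-1)\log(2\log\Lambda)+\log\{\pi[(n-1)!]^2/2\}
\]
has limiting cdf $e^{-e^{-x/2}}$. If $n/\log T\to\infty$, then with $s_T=\frac34\log(Bn^{1/6})$,
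\[
u_T-2\sqrt n\sim n^{-1/6}s_T^{2/3},\qquad h_T\sim2n^{1/6}s_T^{1/3}.
\]
The transition occurs at $n\asymp\log T$, and (\ref{uT}) covers it as well.

\medskip\noindent
Remark. The bound on $\delta_{t,p}$ holds for $Z_t=\sum_jA_j\epsilon_{t-j}$ if $|A_j|\le C\rho^j$ with $\rho<1$ and $\sup_{|v|=1}\|v'\epsilon_0\|_p\le C_p$ for all $p$. By Gaussian concentration it also holds for $Z_t=\phi(Z_{t-1})+\epsilon_t$, where $\phi$ is $\rho$-Lipschitz on $\mathbb R^n$ and $\epsilon_t$ is standard normal. Invertible linear maps of $Z_t$ do not change $M_T$, so Assumption 2 is needed only after one such map.

\begin{theorem}\label{T2}
Let Assumptions 1--3 hold, and let $K=1$ near $0$. For $0<\alpha<1$ put $e_T=\sqrt{\kappa B/T}\,\{u_T-h_T^{-1}\log(-\log(1-\alpha))\}$. Then
\[
\P\left(\frac{\hat f_T(\lambda)}{1+e_T}\preceq f(\lambda)\preceq\frac{\hat f_T(\lambda)}{1-e_T}\ \mbox{ for all }\lambda\in I\right)\to1-\alpha .
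\]
\end{theorem}

\noindent{\it Proof.} We have $|\Gamma(k)|\le\sum_t\delta_{t,2}\delta_{t+|k|,2}\le C\rho_2^{|k|}$, so $|\E\hat f_T-f|=O(1/T)$ uniformly. Replacing $\E\hat f_T$ by $f$ thus changes $M_T$ by $O((TB)^{-1/2})=o(1/h_T)$. Since $e_T\to0$, the displayed event says that $|f^{-1/2}\hat f_Tf^{-1/2}-{\rm Id}|\le e_T$ on $I$. Apply Theorem \ref{T1}. QED

\medskip\noindent
Remark. The band involves no nuisance parameter and no resampling. It covers simultaneously the spectra of all linear combinations of the coordinates, all eigenvalues of $f$, and $f^{-1}$.

\medskip\noindent
Remark. Wu and Zaffaroni (2015) assume $p>4$ moments, whereas we assume all moments in order to reach the threshold. We leave out the frequencies near $0$ and $\pi$, where $H_T$ passes from complex to real symmetry.

\section{Supercritical case}

The top eigenvalue of $H_T$ fluctuates on the scale $n^{-1/6}$, up to logarithms. The proof below shows that fourth cumulants can move it by order $\sqrt n/B$, and that the skewness of $\hat f_T$ can move it by order $n/\sqrt N$. These two shifts give the exponents in Assumption 3.

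\begin{theorem}\label{T3}
Let $K(x)=(1-|x|)_+$ and $\pi/2\in I$. Let $Z_t=\sigma_tY_t$, where the $Y_t$ are standard normal in $\mathbb R^n$, the $\sigma_t>0$ have $\sigma_t^2$ uniform on $\{1/2,3/2\}$, and all are independent. Then Assumptions 1 and 2 hold. If, for some $\varepsilon>0$, $B\ge T^\varepsilon$ and
\[
T^{\varepsilon}\min\{B^{3/2},N^{3/7}\}\le n\le T^{-\varepsilon}N,
\]
then $h_T(M_T-u_T)\to\infty$ in probability.
\end{theorem}

\noindent{\it Proof.} The assumptions are immediate, with $2\pi f={\rm Id}$ and $\kappa=2/3$. Put $D=c_1(\sqrt n/B+n/\sqrt N)$, where $c_1$ is a small constant. Then $D=o(\sqrt n)$ and $Dn^{1/6}\ge c_1T^{2\varepsilon/3}$. Hence $B^{-1/2}\le CD^{1/2}n^{-1/4}=o(\min(D,D^2))$. Also $n/N=o(D^2)$.

Let $Y=(Y_1,\ldots,Y_T)$. Then $H_T(\pi/2)=YAY'-\sqrt{N/\kappa}\,{\rm Id}$, where
\[
A=\frac1{B\sqrt{T\kappa B}}\sum_kb_kb_k^*,\qquad b_k=(\sigma_s\imath^s1_{\{k<s\le k+B\}})_{1\le s\le T}.
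\]
We have $0\preceq A\preceq CN^{-1/2}$, $\tr A\le C\sqrt N$ and $\tr A^2\asymp1$. By the Cauchy--Schwarz inequality, $\tr A^3\asymp N^{-1/2}$. Moreover $\tr A=\sqrt{N/\kappa}+O_p(B^{-1/2})$. Since $\sum K_k^2\ge\kappa B$ and $\E\sigma_t^4=5/4$, we have $\E\tr A^2\ge1-1/N+3/(8B)$. Changing one $\sigma_t$ moves $\tr A^2$ by $O(1/T)$, so its variance is $O(1/T)$. Finally, $\E|b_k^*\bar b_l|\le C\sqrt B$, and only $O(TB)$ of these products are nonzero, so $\E|A\bar A|_1\le CB^{-1/2}$. Thus, with probability tending to one,
\[
\tr A=\sqrt{N/\kappa}+o(D),\qquad \tr A^2\ge1+\frac3{8B}-o(D/\sqrt n),\qquad |A\bar A|_1=o(D^2).
\]

Condition on such $(\sigma_t)$. Put $Q_k=YA^kY'$ and $\tilde Q_k=YA^k\bar AY'$. For a fixed matrix $P$, the Hanson--Wright inequality and a net of the sphere give $|YPY'-\tr P|\le C(\sqrt n|P|_2+n|P|)$ outside an event of probability $Ce^{-n}$. Such events contribute negligibly below, because all integrands have polynomially bounded second moments. We may therefore use
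\[
|Q_2|\le C,\qquad cN^{-1/2}\preceq Q_3\preceq CN^{-1/2},\qquad |\tilde Q_1|+\sqrt N|\tilde Q_2|\le\min(C,o(D^2)).
\]

Let $S=Q_1-\tr A$, $z=2\sqrt n+3D$, $R=(z-S)^{-1}$ and $m=\tr R$. Let $\phi$ be the function of $\lmax(S)$ that equals $1$ up to $z-2D$, equals $0$ from $z-D$ on, and is linear in between. On its support, $0\prec R\preceq1/D$, $m\le n/D\le C\sqrt N$ and $|\nabla\phi|_1\le1/D$, where the gradient is taken in $S$. For $\psi=\phi$ or $\psi=\phi m$, Gaussian integration by parts gives
\begin{align*}
\E\psi\tr(RQ_k)={}&\E\psi\{m\tr A^k+m\tr(RQ_{k+1})+\tr(R\tilde Q_kR')\}\\
&+\E\{\tr(RQ_{k+1}\nabla\psi)+\tr(R\tilde Q_k(\nabla\psi)')\}.
\end{align*}
Note that $\tr(RQ_1)=(z+\tr A)m-n$, $\tr R^2\le m/D$ and $|\nabla(\phi m)|_1\le2m/D$. The choices $(k,\psi)=(1,\phi)$ and $(2,\phi m)$ yield
\begin{align*}
\E\phi(zm-n)&\ge\E\phi m\tr(RQ_2)-o(D)\E\phi m-CD^{-2},\\
\E\phi m\tr(RQ_2)&\ge\E\phi\{m^2\tr A^2+cm^3/\sqrt N\}-o(D)\E\phi m-CD^{-2},
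\end{align*}
with $c$ independent of $c_1$. Combining them,
\[
\E\phi\left\{(m-\sqrt n)^2-4Dm+m^2(\tr A^2-1)+cm^3/\sqrt N\right\}\le CD^{-2}.
\]
The expression in braces is at least $D\sqrt n$. If $|m-\sqrt n|\le\sqrt n/2$, this follows from the last two terms when $c_1$ is small. Otherwise the first term dominates the negative ones.

Hence $\E\phi\le CD^{-3}n^{-1/2}\to0$, and $M_T\ge2\sqrt n+D/2$ with probability tending to one. By (\ref{sizes}) below, $u_T-2\sqrt n=o(D)$ and $h_TD\to\infty$. QED

\medskip\noindent
Remark. Theorem \ref{T3} concerns the norming (\ref{uT}). It does not exclude a limit law with another centering.

\section{Appendix}

Lemmas 1--3 treat a Gaussian model, and Lemmas 4--5 compare $H_T$ with it. An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(T^{-k})$ for every $k$.

For $u>2\sqrt n$ write $d=u-2\sqrt n$, $h=h(u)$ and $J=J(u)$. The function $h=\sqrt{d(d+4\sqrt n)}$ is concave in $d$, and $h/\sqrt d$ increases. Consequently
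\begin{equation}\label{elem}
\frac{dh}2\le J\le\frac{2dh}3\le h^2,\qquad Ju\le h^3\le4Ju,\qquad J(2\sqrt n+ad)\ge a^2J\quad(0\le a\le1).
\end{equation}
As $u\asymp\sqrt n+h$, this gives $h\asymp(J\sqrt n)^{1/3}+J^{1/2}$. Also $a_n\asymp\sqrt n$. So whenever $T^c\le B\le T$ and $n\le T$, (\ref{uT}) implies
\begin{equation}\label{sizes}
\begin{gathered}
J(u_T)=\log(Bn^{1/6})+O(\log\log T),\qquad h_T(u_T-2\sqrt n)\asymp\log T,\\
n^{1/6}\le h_T\le Cn^{1/6}\sqrt{\log T}.
\end{gathered}
\end{equation}
For the rest of the paper Assumptions 1--3 are in force. Then
\begin{equation}\label{budget}
h_T^4/B+h_T^7/\sqrt N\le T^{-\varepsilon/2}.
\end{equation}

A GUE matrix $G$ is an $n\times n$ Hermitian matrix with density proportional to $e^{-\tr G^2/2}$. Its eigenvalues $\mu_i$ form a determinantal process with intensity $\varrho_n=\sum_{k<n}\psi_k^2$, where the $\psi_k$ are the orthonormal Hermite functions for the weight $e^{-x^2/2}$. We use four known facts.

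(G1) By Hadamard's inequality, the correlation functions are bounded by products of $\varrho_n$. Hence $\E\prod_i(1+\phi(\mu_i))\le\exp\int\phi\varrho_n$ for $\phi\ge0$.

(G2) Let $s_n(t)=\sqrt{(4n-t^2)_+}/(2\pi)$. Then $\sup_x|\int_{-\infty}^x(\varrho_n-s_n)|\le C$ (G\"otze and Tikhomirov, 2005). So $|\int\phi(\varrho_n-s_n)|$ is at most $C$ times the total variation of $\phi$. For $z>2\sqrt n$,
\[
g(z):=\int\frac{s_n(t)}{z-t}dt=\frac{z-h(z)}2\le\sqrt n,\qquad -g'(z)=\frac{g(z)}{h(z)}.
\]

(G3) $\P(\lmax(G)\le2\sqrt n(1-a))\le Ce^{-cn^2a^3}$ for $0<a\le1$ (Ledoux and Rider, 2010).

(G4) Let $G_r=rG+\sqrt{1-r^2}\,\tilde G$, with $\tilde G$ an independent copy of $G$. Then $\E\phi(G)\phi(G_r)\le\|\phi(G)\|_{1+|r|}^2$ for $\phi\ge0$ (Nelson, 1973).

\begin{lemma}\label{Ltail}
(Plancherel--Rotach asymptotics.) Let $p_u=\P(\lmax(G)>u)$. As $J\to\infty$, uniformly in $n\ge1$,
\[
\varrho_n(u)\sim a_nh^{-2}e^{-J},\qquad p_u\sim\int_u^\infty\varrho_n\sim\varrho_n(u)/h=O(e^{-J}).
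\]
\end{lemma}

\noindent{\it Proof.} We have $\varrho_n'=-\sqrt n\,\psi_n\psi_{n-1}$, and $\psi_k$ is the decaying solution of $y''=Qy$ with $Q=x^2/4-k-1/2$. By Olver (1974, Chapter 6, Theorem 2.1), it is a multiple of $Q^{-1/4}e^{-\int\sqrt Q}(1+e_k)$, where
\[
|e_k(u)|\le\exp\Big\{\frac12\int_u^\infty|Q^{-1/4}(Q^{-1/4})''|\Big\}-1.
\]
For $k=n-1,n$ we have $4Q=h^2\pm2$. The integral is then $O(\int_u^\infty x^2h^{-5})=O(u/h^3)=O(1/J)$. The two values of $\sqrt Q$ sum to $h+O(h^{-3})$, and $\int_u^\infty h^{-3}\le1/(uh)\le1/J$. So $-\varrho_n'=c_nh^{-1}e^{-J}(1+O(1/J))$ for some constant $c_n$.

Integrate twice, using $-(h^{-j-1}e^{-J})'=h^{-j}e^{-J}(1+O(1/J))$ for $j=1,2$. To find $c_n$, let $u\to\infty$ with $n$ fixed. Then $\varrho_n(u)\sim u^{2n-2}e^{-u^2/2}/(\sqrt{2\pi}(n-1)!)$, which gives $c_n=a_n$. By (\ref{elem}), $a_nh^{-3}=O(1)$. Finally $0\le\int_u^\infty\varrho_n-p_u\le(\int_u^\infty\varrho_n)^2$ by (G1). QED

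\medskip
Let $u=u_T+x/h_T$. Convexity of $J$ gives $2\Lambda\varrho_n(u)\le Ce^{-x}$ for all $x\ge0$. For $|x|\le\sqrt{\log T}$, (\ref{sizes}) gives
\begin{equation}\label{level}
h\sim h_T,\qquad 2\Lambda\varrho_n(u)=e^{-x+O(x^2/\log T)+o(1)},\qquad e^{-J}=(Bh)^{-1}T^{o(1)}.
\end{equation}
The next lemma shows how quickly an exceedance of such a level disappears under perturbation.

\begin{lemma}\label{Ltwo}
Let $u=u_T+x/h_T$ with $|x|\le\sqrt{\log T}$, let $0\le r<1$, and put $\sigma=\sqrt{1-r^2}$. Let $\mu=\lmax(G)$ have unit eigenvector $v$. Put $\xi=v^*\tilde Gv$, ${\cal E}=h(\mu-u)$ and $\Q=\P(\,\cdot\mid\mu>u)$. Then, uniformly in $x$ and $r$:

(i) $\Q(\lmax(G_r)>u)\le Ce^{-c\sigma^2h^2}+Ce^{-0.23J}$;

(ii) for fixed $0<\gamma\le1/2$, $\;\Q(\lmax(G_r)>u,\ {\cal E}+\sigma h\xi\le(\frac12-\gamma)\sigma^2h^2)\to0$.
\end{lemma}

\noindent{\it Proof.} Given $(\mu,v)$, the restriction of $G$ to $v^\perp$ is unitarily invariant. Its ordered eigenvalues have the GUE density of size $n-1$, reweighted by the nonincreasing function $\prod_i(\mu-\mu_i)_+^2$. That GUE density is proportional to $\prod_{i<j}(\mu_i-\mu_j)_+^2\prod_ie^{-\mu_i^2/2}$, which is log-supermodular. Under it, increasing functions are positively correlated (Karlin and Rinott, 1980). The reweighted eigenvalues are therefore stochastically smaller. By Strassen's coupling, with common eigenvectors, the restriction is $\preceq\bar G$, where $\bar G$ is a GUE matrix of size $n-1$ given $(\mu,v,\tilde G)$. In a basis starting with $v$,
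\[
G_r\preceq\begin{pmatrix}r\mu+\sigma\xi&\sigma y^*\\ \sigma y&W\end{pmatrix}.
\]
Here $\mu,\xi,y,W$ are independent, $\xi$ is standard normal, $y$ is standard complex normal, and $W$ is GUE of size $n-1$.

Let $u_0=2\sqrt n+0.48d$ and $\Omega=\{\lmax(W)\le u_0\}$. Since $\varrho_{n-1}\le\varrho_n$, Lemma \ref{Ltail} and (\ref{elem}) give $\Q(\Omega^c)\le Ce^{-0.23J}$. On $\Omega$ put $S=y^*(u-W)^{-1}y$, with $S=0$ if $n=1$. By the Schur complement, $\lmax(G_r)>u$ forces $r\mu+\sigma\xi+\sigma^2S>u$. For $\mu>u$ we have $r\mu+\sigma^2u/2\le\mu$, so it forces
\begin{equation}\label{schur}
{\cal E}+\sigma h\xi>\sigma^2h(u/2-S).
\end{equation}

For $0<\theta\le d/2$ let $\phi(t)=\theta(u-\theta-t)^{-1}1_{\{t\le u_0\}}$, which has total variation at most $50$. On $\Omega$, $\E(e^{\theta S}\mid W)$ is the product of $1+\phi$ over the eigenvalues of $W$. By (G1) and (G2), $\E e^{\theta S}1_\Omega\le Ce^{\theta g(u-\theta)}$. Thus, for any $a$,
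\[
\Q(\Omega,\ u/2-S<ah)\le C\exp\{-\theta[\theta+h(u-\theta)-2ah]/2\}.
\]

For (i) take $\theta=d/2$ and $a=1/50$. Then $\theta^2+h(u-\theta)^2=h^2/2$, so the bound is at most $Ce^{-dh/6}\le Ce^{-J/4}$. Lemma \ref{Ltail} gives $\Q({\cal E}>s)\le Ce^{-s}$. Hence $\Q({\cal E}+\sigma h\xi>\sigma^2h^2/50)\le Ce^{-c\sigma^2h^2}$, and (i) follows from (\ref{schur}).

For (ii) take $\theta=\gamma d$ and $a=1/2-\gamma$. By concavity $h(u-\theta)\ge(1-\gamma)h$, so the bound is at most $Ce^{-\gamma^2dh/2}\to0$. QED

\medskip
Put $r(t)=\sum_kK_k^2\cos(kt)/\sum_kK_k^2$ and $w^2=-r''(0)\sim B^2\kappa_2/\kappa$. For $0<|t|\le\pi$,
\begin{equation}\label{r}
r(t)=1-\frac{w^2t^2}2+O(B^4t^4),\quad |r(t)|\le\frac C{B|t|},\quad 1-r(t)^2\ge c\min(1,B^2t^2).
\end{equation}
The second bound is summation by parts. The third follows from the first two and the locally uniform limit $r(s/B)\to\kappa^{-1}\int K^2(x)\cos(sx)dx$, which has modulus less than $1$ for $s\ne0$.

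Let $G(\lambda)$ be the Hermitian process whose $n^2$ real coordinates, in an orthonormal basis, are independent centered stationary Gaussian processes with covariance $r$. Each $G(\lambda)$ is GUE, and
\begin{equation}\label{covG}
\E[v_1^*G(\lambda)v_2\;v_3^*G(\mu)v_4]=r(\lambda-\mu)\,v_1^*v_4\;v_3^*v_2.
\end{equation}
Put $M^G=\max_{\lambda\in I}|G(\lambda)|$ and $V^G=h_T(M^G-u_T)$. The next proof follows the scheme of Berman (1964) and Pickands (1969), with Lemma \ref{Ltwo} in place of the bivariate normal estimates.

\begin{lemma}\label{Lgauss}
(i) $\P(V^G\le x)\to e^{-e^{-x}}$ for every $x$.

(ii) $\P(V^G>x)\le Ce^{-x}$ for $x\ge0$.

(iii) $\P(V^G\le-x)\le Ce^{-x}$ for $0\le x\le\sqrt{\log T}$, and $V^G>-\frac12\log^2T$ w.o.p.
\end{lemma}

\noindent{\it Proof.} Let $u=u_T+x/h_T$.

{\em Step 1: upcrossings.} Let $\chi$ be a smooth nondecreasing approximation from above of $1_{[u,\infty)}$, and let $U(\lambda)=\tr\chi(G(\lambda))$. The derivative of $G$ at $\lambda$ is $w$ times a GUE matrix independent of $G(\lambda)$. Given $G(\lambda)$, the derivative $\dot U$ is thus centered normal, with standard deviation at most $w\tr\chi'(G(\lambda))$. So $\E\dot U_+\le w(2\pi)^{-1/2}\int\chi'\varrho_n$. On an interval $I_0$, $\max U$ is at most its initial value plus $\int_{I_0}\dot U_+$. Passing to the limit in $\chi$, and treating $-G$ likewise,
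\[
\P\big(\max_{I_0}|G|>u\big)\le2\int_u^\infty\varrho_n+2|I_0|w(2\pi)^{-1/2}\varrho_n(u).
\]
This proves (ii). Now fix $x$ and divide $I$ into $k$ equal intervals. The events $\{\max_{I_0}|G|\le u\}$ are symmetric convex sets for a centered Gaussian vector, so they are positively correlated (Royen, 2014). For large $k$ we get $\liminf\P(V^G\le x)\ge(1-e^{-x}/k)^k$. Letting $k\to\infty$ gives the lower bound in (i).

{\em Step 2: short range.} Fix $0<\eta\le1$. Put $t_j=j\eta/(wh)$, $A_j^\pm=\{\lmax(\pm G(t_j))>u\}$ and $\Q=\P(\,\cdot\mid A_0^+)$. Let $j_0=\lceil B^\beta h\rceil$, with $\beta>0$ small.

If $\pm r(t_j)\le0$, the fields $v^*G(0)v$ and $\pm y^*G(t_j)y$ have nonpositive cross-covariances. Slepian's inequality then gives $\Q(A_j^\pm)\le p_u$. Otherwise Lemma \ref{Ltwo}(i) applies. By (\ref{r}), $\sigma^2h^2\ge c\min(h^2,j^2\eta^2)$ for the sign $+$, and $\sigma^2\ge c$ for the sign $-$. So for fixed $m\ge0$, uniformly in $|x|\le\sqrt{\log T}$,
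\begin{equation}\label{near}
\sum_{m<j\le j_0}\Q(A_j^+)+\sum_{0\le j\le j_0}\Q(A_j^-)\le C\sum_{j>m}e^{-c\eta^2j^2}+o(1).
\end{equation}
Indeed, the remainder is $Cj_0(p_u+e^{-ch^2}+e^{-0.23J})$. We have $h^2\ge J\ge\frac12\log B$. Also $h\le B^{1/4}$ by (\ref{budget}), so (\ref{level}) gives $he^{-0.23J}\le B^{-0.0375+o(1)}$. The remainder therefore vanishes for small $\beta$.

Fix $x$. For $1\le j\le m$, write $G(t_j)=r(t_j)G(0)+\sigma_j\tilde G_j$, and let $\xi_j$ be the corresponding variable of Lemma \ref{Ltwo}. The $\xi_j$ are jointly normal and independent of $G(0)$. By (\ref{r}), their correlations tend to $1$, and $\sigma_jh\to j\eta$. By (\ref{level}) and Lemma \ref{Ltail}, ${\cal E}$ is asymptotically standard exponential under $\Q$. Let ${\cal E}_0$ and $\xi_0$ be independent standard exponential and normal variables. Lemma \ref{Ltwo}(ii), with $\gamma\downarrow0$, gives
\[
\liminf\Q\Big(\bigcap_{j=1}^m(A_j^+)^c\Big)\ge\P({\cal E}_0+j\eta\xi_0<j^2\eta^2/2,\ 1\le j\le m).
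\]
The inequality for $j=1$ implies the others. The right side is thus $\vartheta(\eta)=\P({\cal E}_0+\eta\xi_0<\eta^2/2)$, and $\vartheta(\eta)/\eta\to(2\pi)^{-1/2}$ as $\eta\to0$.

Take a block of $j_0$ consecutive indices. For each index $j$ in it and each sign, consider the event that $A_j^\pm$ is the only exceedance among the indices $j,\ldots,j+j_0$. These $2j_0$ events are disjoint. By (\ref{near}) with $m\to\infty$, the block contains an exceedance with probability at least $2j_0p_u(\vartheta(\eta)-o(1))$.

{\em Step 3: long range.} The interval $I$ contains $L\sim|I|wh/\eta$ grid points, and $2Lp_u\to\sqrt{2\pi}e^{-x}/\eta$. Select $(1+o(1))L/j_0$ blocks among them, separated by gaps of $\lceil B^{\beta/2}h\rceil$ points. Let $\chi$ be smooth and even, with $0\le\chi\le1$, $\chi=1$ on $[0,u-\eta/h]$, $\chi=0$ on $[u,\infty)$ and $|\chi'|\le Ch/\eta$. Let $\Pi$ be the product of $\det\chi(G(t_j))$ over the points of all blocks.

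The gradient of the $j$th factor has Hilbert--Schmidt norm at most $C_\eta h{\cal N}_j^{1/2}$, where ${\cal N}_j$ counts the eigenvalues of modulus above $u-\eta/h$. We have $\E{\cal N}_j\le Cp_u$. Interpolate the covariance linearly between that of $G$ and that of a version with independent blocks. Correlations between blocks are $O(B^{-\beta/2})$ throughout. So (G4) gives $\E({\cal N}_i{\cal N}_j)^{1/2}\le Cp_u^2$ for $i,j$ in different blocks. By the Gaussian interpolation formula and (\ref{r}), $\E\Pi$ changes by at most
\[
C_\eta h^2p_u^2\sum_{i,j}|r(t_i-t_j)|\le C_\eta h^3p_u^2L\log T=O(h^2B^{-1}\log^2T)\to0.
\]
Therefore $\limsup\P(M^G\le u-\eta/h)\le\exp\{-\sqrt{2\pi}e^{-x}\vartheta(\eta)/\eta\}$. Replace $x$ by $x+2\eta$ and let $\eta\to0$. This completes (i).

{\em Step 4: lower tail.} Take $\eta=1$ and the level $u=u_T-x/h_T$. Let ${\cal M}$ count the events $A_j^+$ that occur with $t_j\in I$. Then $\E{\cal M}\asymp e^x$. Use (\ref{near}) with $m=0$ for pairs within distance $j_0$, and (G4) for the other pairs. This gives
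\[
{\rm var}\,{\cal M}\le C\E{\cal M}+CB^{-\beta}\log T\,(\E{\cal M})^2.
\]
Chebyshev's inequality proves the first claim of (iii). By (\ref{sizes}), $V^G\le-\frac12\log^2T$ implies $M^G\le2\sqrt n-cn^{-1/6}\log^{3/2}T$. Either this level is negative, or (G3) applies and gives the second claim. QED

\begin{lemma}\label{Lblock}
There are centered Hermitian processes $\Delta_b(\lambda)$, $1\le b\le\lceil N\rceil$, such that subfamilies at index distance more than $2$ are independent. With $\tilde H=\sum_b\Delta_b$, they satisfy:

(i) $\|\max_\lambda|H_T-\tilde H|\,\|_p=O(T^{-k})$ for all $p$ and $k$;

(ii) $\|\,|P\Delta_b(\lambda)Q|_1\|_p\le C_pN^{-1/2}\log T\,|P|_2|Q|_2$ for nonrandom matrices $P,Q$;

(iii) for unit vectors $v_i$ and $\lambda,\mu\in I$, (\ref{covG}) holds for $\tilde H$ with error at most $\zeta=C(B^{-1}\log T+N^{-1})$.
\end{lemma}

\noindent{\it Proof.} Put $\Phi_\lambda=(2\pi f(\lambda))^{-1/2}$. Since $|\Gamma(k)|\le C\rho_2^{|k|}$ and $f\succeq c_0$, both $\Phi_\lambda$ and its inverse are bounded and Lipschitz in operator norm. We have
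\[
H_T(\lambda)=(T\kappa B)^{-1/2}\sum_{s,t}K_{t-s}e^{-\imath(t-s)\lambda}\Phi_\lambda(Z_sZ_t'-\E Z_sZ_t')\Phi_\lambda .
\]
Following Liu and Wu (2010), define $\tilde H$ by substituting $\tilde Z_t=\E(Z_t\mid\epsilon_{t-B},\ldots,\epsilon_t)$ for $Z_t$. For unit $v$, $\|v'(Z_t-\tilde Z_t)\|_p\le C_p\rho_p^B$, which gives (i). Cut $\{1,\ldots,T\}$ into consecutive blocks of length $B$, the last possibly shorter. Let $\Delta_b$ collect the terms with $\max(s,t)$ in block $b$. It depends only on the $\epsilon_t$ with $(b-3)B<t\le bB$, which gives the independence.

By summation by parts, $K_ke^{-\imath k\lambda}=\int_{-\pi}^\pi e^{-\imath k\omega}W(\omega)d\omega$ with $\int|W|\le C\log T$. Let $S_b(\omega)$ be the sum of $e^{\imath s\omega}\Phi_\lambda\tilde Z_s$ over block $b$, with $S_0=0$. Then $\Delta_b$ is the centered version of
\[
(T\kappa B)^{-1/2}\int(S_bS_b^*+S_bS_{b-1}^*+S_{b-1}S_b^*)W\,d\omega .
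\]
The martingale decomposition and Burkholder's inequality give $\|v^*S_b\|_p\le C_p\sqrt B|v|\sum_t\delta_{t,p}$. Summing over the rows of $P$ gives $\|\,|PS_b|\,\|_{2p}\le C_p\sqrt B|P|_2$. Since $|xy^*|_1=|x||y|$, (ii) follows.

By (i), it suffices to prove (iii) for $H_T$. The covariance is a sum over $s,t,s',t'$ of a fourth cumulant and two pairings. Suppose the ordered times have a gap $l$. Replace the variables after the gap by their conditional expectations given the last $l$ innovations. The cumulant then vanishes, so originally it was $O(\rho_4^l)$. The cumulants thus contribute $O(1/B)$.

For the pairing $(s,t'),(s',t)$, put $k=t-s$, $a=t'-s$ and $b=t-s'$. It contributes
\begin{multline*}
\sum_{a,b}e^{-\imath(a+b)\mu}(v_1^*\Phi_\lambda\Gamma(a)\Phi_\mu v_4)(v_3^*\Phi_\mu\Gamma(b)\Phi_\lambda v_2)\\
\times\sum_k\frac{T-O(|k|+|a|+|b|)}{T\kappa B}K_kK_{k-a-b}e^{-\imath k(\lambda-\mu)}.
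\end{multline*}
By bounded variation, the inner sum is $r(\lambda-\mu)+O((1+|a|+|b|)(B^{-1}+N^{-1}))$. The total is
\[
r(\lambda-\mu)(v_1^*\Phi_\lambda\Phi_\mu^{-1}v_4)(v_3^*\Phi_\mu^{-1}\Phi_\lambda v_2)+O(B^{-1}+N^{-1}).
\]
Deleting the matrices $\Phi$ costs $C|\lambda-\mu||r(\lambda-\mu)|\le C/B$. The same computation bounds the other pairing by $C(|r(\lambda+\mu)|+B^{-1}+N^{-1})$. By the choice of $I$, $|r(\lambda+\mu)|\le CB^{-1}\log T$. QED

\medskip
The last lemma uses resolvent barriers, as in Batson, Spielman and Srivastava (2012). It interpolates high resolvent moments, as in Brailovskaya and van Handel (2024), and handles local dependence by Stein's method, as in R\"ollin (2013). To reach the sharp range we build bounds on $\tr R$ and $\tr R^2$ into the test function. No local law for $H_T$ is then needed.

\begin{lemma}\label{Lcomp}
Let $\tau=T^{-\varepsilon/20}$ and $\varsigma=1/(h_T\sqrt{\log T})$. For every integer $\nu\ge1$, uniformly in $h_T|u-u_T|\le\log^2T$,
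\begin{align*}
\P(M_T\le u)^{1/\nu}&\le\P(M^G\le u+3\varsigma)^{1/\nu}+C_\nu\tau,\\
\P(M_T>u)^{1/\nu}&\le\P(M^G>u-3\varsigma)^{1/\nu}+C_\nu\tau.
\end{align*}
\end{lemma}

\noindent{\it Proof.} In this proof $h=h_T$, constants may depend on $\nu$, and $G$ is independent of the data. Let ${\cal J}$ be the set of pairs formed by a sign and a point of a grid in $I$. For an array $x=(x_j)_{j\in{\cal J}}$ of Hermitian matrices, put $m(x)=\max_j\lmax(x_j)$ and $|x|=\max_j|x_j|$. Let $X=\sum_b\Delta_b$ and $Y$ be the arrays of values of $\pm\tilde H$ and $\pm G$. Both $H_T$ and $G$ are $T^C$-Lipschitz w.o.p. So we can choose the grid with $|{\cal J}|\le T^C$ such that, w.o.p.,
\begin{equation}\label{grid}
|m(X)-M_T|\le\varsigma/2,\qquad|m(Y)-M^G|\le\varsigma/2.
\end{equation}

{\em Step 1: the test function.} Let $q=\lceil\log^2T\rceil$, $1\le\ell\le\log^6T$ and $u\in\mathbb R$. If $m(x)<u+1/h$, put $R_j=(u+1/h-x_j)^{-1}$ and
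\[
\Psi(x)=\sum_{j\in{\cal J}}\ \sum_{k\in\{1,2,q\}}(|R_j|_k/\beta_k)^q,\qquad\beta_1=\ell h^3,\quad\beta_2=\ell h,\quad\beta_q=h.
\]
Otherwise put $\Psi=\infty$. Let $F=\chi(\Psi)$, where $\chi$ is a fixed smooth nonincreasing function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Then $F$ is smooth and has two properties.

(a) If $\Psi\le2$, then $m\le u+\varsigma$, $|R_j|\le2h$, and $|R_j|_k\le2\beta_k$ for $k=1,2$ and all $j$.

(b) If $m\le u-\varsigma$, and $|R_j|_k\le\beta_k/2$ for $k=1,2$ and all $j$, then $F=1$. Indeed, $\Psi\le|{\cal J}|\{n(1+h\varsigma)^{-q}+2^{1-q}\}\le1$.

Let $\Theta$ be $F$ or $1-F$. In Steps 2 and 3 we prove
\begin{equation}\label{comp}
\big|\,\|\Theta(X)\|_\nu-\|\Theta(Y)\|_\nu\big|\le C\tau .
\end{equation}

{\em Step 2: derivatives.} Put $\Xi=(\Theta+\tau)^\nu$. As a function of $\Psi$, its first three derivatives are bounded by $C\tau^{-3}\Xi$, and they vanish for $\Psi\ge2$. For a direction $y$ define
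\[
[y]_x=\max_j\max\{h^{-3}|R_j^{1/2}y_jR_j^{1/2}|_1,\ h^{-5/2}|R_jy_jR_j^{1/2}|_1,\ h^{-2}|R_jy_jR_j|_1\}.
\]
Let $\Psi(x)\le2$ and $1\le l\le3$, and drop the index $j$. The derivative $D^l\tr R^k[y^1,\ldots,y^l]$ is a sum of $O(k^l)$ terms $\tr(R^{a_1}y^1\cdots R^{a_l}y^l)$, up to the order of the directions. In each term $a_i\ge1$ and $\sum a_i=k+l$, so some $a_i\ge2$. Take one factor $R$ from each side of that power, and one factor $R^{1/2}$ from each side of the other powers. This bounds the term by
\begin{equation}\label{term}
|R|^{k-1}h^{3l-1}\prod_i[y^i]_x .
\end{equation}
Put $s=|R|_k/\beta_k\le2$. Since $|R|\le s\beta_k$ and $\beta_k\ge h$, we get $|D^ls^k|\le Ck^ls^{k-1}h^{3l-2}\prod[y^i]_x$. By the chain rule, $|D^ls^q|\le Cq^ls^{q-3}h^{3l-2}\prod[y^i]_x$. By H\"older's inequality, the sum of $s^{q-3}$ over $j$ and $k$ is at most $2(3|{\cal J}|)^{3/q}\le C$. Hence
\begin{equation}\label{D3}
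|D^l\Xi(x)[y^1,\ldots,y^l]|\le C\tau^{-3}q^3h^{3l-2}\,\Xi(x)\prod_i[y^i]_x .
\end{equation}

The form $D^2\Xi(x)[y,y]$ is a linear combination of terms $\tr(R_j^ay_jR_j^by_j)$ and $\tr(R_i^ay_i)\tr(R_j^by_j)$. Expand the resolvents in their eigenvectors. By Lemma \ref{Lblock}(iii), the expectations of such a term for $y=X$ and $y=Y$ differ by at most $\zeta\tr R_i^a\tr R_j^b$, with $i=j$ in the first case. By (a), $\tr R\le2\ell h^3$ and $\tr R^2\le4\ell^2h^2$. So the differences obey the bounds derived from (\ref{term}), with $C\ell^4\zeta$ in place of $[y]_x^2$. For fixed $x$ this gives
\begin{equation}\label{D2}
|\E D^2\Xi(x)[X,X]-\E D^2\Xi(x)[Y,Y]|\le C\tau^{-3}q^3\ell^4h^4\zeta\,\Xi(x).
\end{equation}
Finally, $|D\tr R^k[y]|\le k|R||y|\tr R^k$. Thus $F$ is $Cqh$-Lipschitz for $|\cdot|$, and
\begin{equation}\label{stable}
\Xi(x)\le C\,\Xi(\tilde x)\quad\mbox{if }|x-\tilde x|\le\tau/(qh).
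\end{equation}

{\em Step 3: interpolation.} Let $X_t=\sqrt tX+\sqrt{1-t}\,Y$, and let a circle mark an independent copy. Then
\[
2\frac d{dt}\E\Xi(X_t)=t^{-1/2}\sum_b\E D\Xi(X_t)[\Delta_b]-\E D^2\Xi(X_t)[Y^\circ,Y^\circ].
\]
Let $U_b,V_b,W_b$ be the sums of $\Delta_a$ over $|a-b|\le2,4,6$ respectively. Then $X_t-\sqrt tU_b$ is independent of $\Delta_b$, and $X_t-\sqrt tV_b$ is independent of $(\Delta_b,U_b)$. Expand $D\Xi$ about the first of these points, and move the resulting second derivative to the second point. There replace $(\Delta_b,U_b)$ by its copy, and move back to $X_t$. This gives
\[
t^{-1/2}\E D\Xi(X_t)[\Delta_b]=\E D^2\Xi(X_t)[\Delta_b^\circ,U_b^\circ]+O(\E{\cal T}_b).
\]
Here ${\cal T}_b$ is the supremum of $|D^3\Xi(x)[y^1,y^2,y^3]|$ over $y^i\in\{\Delta_b,U_b,V_b,\Delta_b^\circ,U_b^\circ\}$ and over $x$ in the convex hull of the three points. The main terms sum to $\E D^2\Xi(X_t)[X^\circ,X^\circ]$, to which (\ref{D2}) applies.

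To bound ${\cal T}_b$, put $\gamma=\varepsilon/100$ and $x^0=X_t-\sqrt tW_b$. The point $x^0$ is independent of all five directions. Lemma \ref{Lblock}(ii), $n\le h^6$ and (\ref{budget}) show that, w.o.p.,
\[
\max_a|\Delta_a|\le T^\gamma n/\sqrt N\le T^{\gamma-\varepsilon/2}/h.
\]
Every $x$ in the hull is then within $\tau/(qh)$ of both $X_t$ and $x^0$. Only points with $\Psi(x)\le2$ matter. For such a point, (a) shows that the resolvents $R_j^0$ at $x^0$ satisfy $R_j^0/2\preceq R_j\preceq2R_j^0$ and $|R_j(R_j^0)^{-1}|\le2$. Hence $[y]_x\le4[y]_{x^0}$, and
\[
R_j^0\succ0,\qquad\tr R_j^0\le4\ell h^3,\qquad|R_j^0|_2\le4\ell h\qquad\mbox{for all }j.
\]
Condition on an $x^0$ with these last three properties. Apply Lemma \ref{Lblock}(ii) with $P,Q\in\{R_j^0,(R_j^0)^{1/2}\}$, Markov's inequality and a union bound over ${\cal J}$. They give $[y]_{x^0}\le T^\gamma N^{-1/2}$ w.o.p.\ for each direction. By (\ref{D3}) and (\ref{stable}), w.o.p.,
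\[
{\cal T}_b\le C\tau^{-3}q^3T^{3\gamma}h^7N^{-3/2}\,\Xi(X_t).
\]
The exceptional event can be absorbed, because $\|{\cal T}_b\|_2\le T^C$ and $\Xi\ge\tau^\nu$. Summing over $b$ and using (\ref{budget}),
\[
\Big|\frac d{dt}\log\E\Xi(X_t)\Big|\le C\tau^{-3}q^3\left(T^{3\gamma}h^7N^{-1/2}+\ell^4h^4\zeta\right)\le C\tau.
\]
Thus $\|\Theta(X)+\tau\|_\nu=(1+O(\tau))\|\Theta(Y)+\tau\|_\nu$, which proves (\ref{comp}).

{\em Step 4: removing the trace constraints.} Let $F^+$ and $R_j^+$ correspond to $u^+=u_T+h^{-1}\log^3T$ and $\ell=\log^2T$. By Lemma \ref{Lgauss}(ii), $m(Y)\le u^+-\varsigma$ w.o.p. For $k=1,2$ put
\[
\phi_k(t)=(1+h(u^+-t))^{-k}1_{\{t\le u^+\}}\in[0,1].
\]
By (G2) and $\sqrt n\le h^3$, we have $\int\phi_1\varrho_n\le Ch^2$ and $\int\phi_2\varrho_n\le C$. By (G1), $\E e^{\tr\phi_k(Y_j)}\le\exp(2\int\phi_k\varrho_n)$. When $m(Y)\le u^+$, $\tr(R_j^+)^k=h^k\tr\phi_k(Y_j)$. Markov's inequality and (b) now give $F^+(Y)=1$ w.o.p.

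Apply (\ref{comp}) to $1-F^+$ with arbitrary $\nu$. It follows that $F^+(X)>0$ w.o.p. By (a), both arrays satisfy $|R_j^+|_1\le2h^3\log^2T$ and $|R_j^+|_2\le2h\log^2T$ for all $j$, w.o.p.

Now let $h|u-u_T|\le\log^3T$ and $\ell=\log^6T$. If $m\le u$, then $R_j\preceq(1+2\log^3T)R_j^+$. So by (a) and (b), both arrays satisfy
\[
1_{\{m\le u-\varsigma\}}\le F\le1_{\{m\le u+\varsigma\}}\qquad\mbox{w.o.p.}
\]
The lemma follows from (\ref{grid}) and (\ref{comp}), used with $\Theta=F$ at the level $u+3\varsigma/2$ and with $\Theta=1-F$ at the level $u-3\varsigma/2$. QED

\section{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bao, Z. and Cipolloni, G. (2025) Numerical radius of non-Hermitian random matrices. arXiv:2510.02667.

Batson, J., Spielman, D.A. and Srivastava, N. (2012) Twice-Ramanujan sparsifiers. SIAM Journal on Computing, 41, 1704--1721.

Berman, S.M. (1964) Limit theorems for the maximum term in stationary sequences. Annals of Mathematical Statistics, 35, 502--516.

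Brailovskaya, T. and van Handel, R. (2024) Universality and sharp matrix concentration inequalities. Geometric and Functional Analysis, 34, 1734--1838.

Chang, J., Jiang, Q., McElroy, T.S. and Shao, X. (2022) Statistical inference for high-dimensional spectral density matrix. arXiv:2212.13686.

Chen, G. and Lyu, X. (2026) Tracy--Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.

G\"otze, F. and Tikhomirov, A. (2005) The rate of convergence for spectra of GUE and LUE matrix ensembles. Central European Journal of Mathematics, 3, 666--704.

Karlin, S. and Rinott, Y. (1980) Classes of orderings of measures and related correlation inequalities. I. Journal of Multivariate Analysis, 10, 467--498.

Kreiss, J.-P., Leucht, A. and Paparoditis, E. (2024) Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density. arXiv:2407.12316.

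Ledoux, M. and Rider, B. (2010) Small deviations for beta ensembles. Electronic Journal of Probability, 15, 1319--1343.

Liu, W. and Wu, W.B. (2010) Asymptotics of spectral density estimates. Econometric Theory, 26, 1218--1245.

Nelson, E. (1973) The free Markoff field. Journal of Functional Analysis, 12, 211--227.

Olver, F.W.J. (1974) Asymptotics and Special Functions. New York: Academic Press.

Onatski, A. (2009) Testing hypotheses about the number of factors in large factor models. Econometrica, 77, 1447--1479.

Pickands, J. (1969) Upcrossing probabilities for stationary Gaussian processes. Transactions of the American Mathematical Society, 145, 51--73.

R\"ollin, A. (2013) Stein's method in high dimensions with applications. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 49, 529--549.

Rosuel, A., Loubaton, P. and Vallet, P. (2021) On the asymptotic distribution of the maximum sample spectral coherence of Gaussian time series in the high dimensional regime. arXiv:2107.02891.

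Royen, T. (2014) A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East Journal of Theoretical Statistics, 48, 139--145.

Woodroofe, M.B. and Van Ness, J.W. (1967) The maximum deviation of sample spectral densities. Annals of Mathematical Statistics, 38, 1558--1569.

Wu, W.B. (2005) Nonlinear system theory: another look at dependence. Proceedings of the National Academy of Sciences, 102, 14150--14154.

Wu, W.B. and Zaffaroni, P. (2015) Uniform convergence of multivariate spectral density estimates. arXiv:1505.03659.

Zhang, D. and Wu, W.B. (2021) Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. Annals of Statistics, 49, 233--254.

\endgroup

\end{document}
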